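\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cW}{\mathcal W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\tilde\delta}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Multiple Access Channel with Entangled Conferencing Encoders:\\ One Channel on Which No Finite Number of Steps Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For classical and classical-quantum multiple access channels, one step of classical conferencing between the encoders achieves capacity. We show that this does not extend to encoders that share unlimited entanglement and may confer about measurement outcomes. We construct one memoryless classical channel with finite alphabets, together with one conferencing rate $C_*$, for which no finite number of steps is optimal. With rate $C_*$ in each direction and unrestricted interaction, its sum capacity is $8+2C_*$. For every $r\ge3$, the sum capacity with $r$ steps is smaller by an amount between $r^{-cr}$ and $2^{-r}$, where $c$ is an absolute constant. The same holds for entangled encoders that exchange qubits at half the rate.
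\end{abstract}

\section{Introduction}
The capacity region of the multiple access channel (MAC) is due to Ahlswede \cite{ahlswede} and Liao \cite{liao}. Willems \cite{willems} allowed the two senders to hold a conference of limited rate before they encode, and found the capacity region of that model too. His conference may have any number of steps, but one is enough. Each sender hands over a part of its message, and the two parts are then treated as a common message in the sense of Slepian and Wolf \cite{slepian-wolf}. Boche and N\"otzel \cite{boche-noetzel} proved that all of this remains true for two classical inputs and a quantum output (the ccq-MAC). A quantum receiver therefore does not change the structure of an optimal conference.

Quantum resources can also be given to the senders. Leditzky, Alhejji, Levin and Smith \cite{leditzky} used nonlocal games to show that entanglement between them can enlarge the capacity region of a classical MAC. The work closest to ours is that of Pereg, Deppe and Boche \cite{pereg}, who combined entanglement with conferencing. They gave inner and outer bounds for classical conferences that are functions of the messages alone, and an achievable region for quantum conferences with one step. These results do not decide whether interaction helps once the conference may depend on measurements.
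\\\\
We decide this question, using a channel that is entirely classical and hence a special ccq-MAC. In short:
\begin{center}\emph{For entangled encoders, there are a fixed MAC and fixed conferencing rates\\ at which no finite number of steps achieves the sum capacity.}\end{center}
We compute the sum capacity of the example at these rates. We also determine the number of steps needed to come within $\delta$ of it, up to a factor of order $\log\log(1/\delta)$.

Interaction is known to be useful for other tasks. Examples are distributed function computation \cite{ma-ishwar,bgpw}, quantum communication complexity \cite{ntz}, entanglement transformations \cite{chitambar} and secure computation \cite{basu}. Lower bounds of this kind do not carry over to the MAC, because the senders are not handed their channel inputs. They may first agree on the transcript of a long protocol, using it as a common message, and then choose inputs that fit it. Our channel removes this freedom. The outcome $K$ of the protocol has to stay in superposition, as it is also needed to play the magic square game \cite{mermin,peres}. This certifies that $K$ is random, and so it cannot be a common message.

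The law of $K$ comes from the four-point configuration known from Aumann and Hart \cite{aumann-hart} and Tartar \cite{tartar}, which a bi-martingale can reach but not in bounded time. The converse borrows the use of Uhlmann's theorem from parallel repetition \cite{jpy,chailloux-scarpa}, the anticommutation argument from self-testing \cite{wu}, and the theme of G\'acs and K\"orner \cite{gacs-koerner} that indecomposable sources have no common part. A code near capacity may still contain a sublinear amount of uncontrolled randomness. We deal with it through a step elimination lemma that works at exponentially small success probabilities. The direct part compresses a protocol by state redistribution \cite{devetak-yard}, as in \cite{touchette}.
\\\\
Section \ref{sec:notation} fixes notation. Section \ref{sec:definitions} defines codes, capacities and the channel, and Section \ref{sec:results} states three theorems. Section \ref{sec:proofs} proves them: the converse for arbitrary conferences in Subsection \ref{subsec:converse}, the direct part in Subsection \ref{subsec:direct}, and the converse for $r$ steps in Subsections \ref{subsec:elimination} and \ref{subsec:finite}.

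\section{Notation}\label{sec:notation}
Hilbert spaces have finite dimension, and logarithms are to base two. We write $H$ for Shannon and von Neumann entropy, $I$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. For a string $V=(V_1,\ldots,V_n)$ we put $V^{<i}=(V_j)_{j<i}$, $V^{>i}=(V_j)_{j>i}$ and $V_{\mathcal I}=(V_i)_{i\in\mathcal I}$. The senders are Alice and Bob, and their systems are $A$ and $B$.

Let $\xi$ be the outcome of a projective measurement $\{\Pi_j\}$ on $A$. Then $H(\xi|B)$ is evaluated with $B$ unmeasured. By $A_\xi$ we denote the system $A$ after the map $\rho\mapsto\sum_j\Pi_j\rho\Pi_j$, so that $\xi$ can be read from $A_\xi$. The same conventions apply to Bob.

For a bounded parameter $\delta\ge0$, the symbol $\td$ stands for any quantity of modulus at most $c_1\delta^{c_2}$. Here $c_1>0$ and $c_2\in(0,1]$ are absolute constants that may change between occurrences. They never depend on block lengths, dimensions or numbers of steps. By concavity, an average of quantities $\td_i$ is $\td$ whenever the $\delta_i$ have average at most $\delta$.

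We use strong subadditivity, Uhlmann's theorem and the inequalities of Fano and Pinsker freely. Two further standard facts can be found in \cite{tomamichel}. First, $D(\rho\|\sigma)\ge-2\log\|\sqrt\rho\sqrt\sigma\|_1$. Second, a classical variable $K$ can be guessed from a quantum system $A$ with probability at least $2^{-H(K|A)}$.

\section{Definitions}\label{sec:definitions}
\begin{definition}[Codes for the MAC with entangled conferencing encoders]
A code of block length $n$, with $r$ steps and conferencing rates $C,D$, consists of the following.
\begin{enumerate}
\item Finite sets $\bM_1,\bM_2$, from which independent uniform messages $M_1,M_2$ are drawn.
\item A state of arbitrary finite dimension, shared by the senders and independent of the messages.
\item A conference with $r$ steps. In a step, each sender applies an instrument to its system and sends the classical outcome to the other. The instrument may depend on the sender's message and on all symbols from earlier steps. The alphabets are fixed in advance. The product of their sizes is at most $2^{nC}$ for Alice and $2^{nD}$ for Bob.
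\item For each sender a measurement, depending on its message and on the conference, whose outcome is its string of $n$ channel inputs.
\item A decoder that estimates $M=(M_1,M_2)$ from the channel outputs.
\end{enumerate}
\end{definition}

\begin{definition}[Sum capacities]
$S_r(\cW,C,D)$ is the supremum of $\liminf_n\frac1n\log(|\bM_1||\bM_2|)$ over sequences of codes for $\cW$ with $r$ steps, rates $C,D$ and average error tending to zero. $S_\infty(\cW,C,D)$ is defined in the same way, except that the number of steps may depend on $n$.
\end{definition}

Let $\bX=\{+,-,1,\ldots,6\}$ and $\bK=\{-1,1\}^2$. We call the letters $+$ and $-$ \emph{active}, and set $s(\pm)=\pm1$ and $s(x)=0$ otherwise. With $\eps=10^{-3}$, define for $x,y\in\bX$ and $k\in\bK$
\begin{align}
u(k)=k_1+2k_2,\quad v(k)=2k_1-k_2,\quad f_x(k)=1+\eps s(x)u(k),\quad g_y(k)=1+\eps s(y)v(k).
\end{align}
The points $(u(k),v(k))$ are $(3,1),(-1,3),(-3,-1),(1,-3)$. In particular, both $u$ and $v$ are injective. Since $u$, $v$ and $uv$ each sum to zero over $\bK$,
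\begin{align}
P_*(x,y,k)=\tfrac1{256}f_x(k)g_y(k)
\end{align}
is a distribution under which $(X,Y)$ is uniform and $K$ is uniform. Under $P_*$ we put
\begin{align}
C_*=I(X;K)=I(Y;K)=\EE\log f_X(K)=\EE\log g_Y(K)>0,\qquad h_*=H(X|K)=3-C_*.
\end{align}
Note that $|\log f_x(k)|$ and $|\log g_y(k)|$ are below $0.0045$.

The six \emph{lines} of a $3\times3$ array are its rows $1,2,3$ and its columns $4,5,6$. Line $6$ has parity $-1$ and the others have parity $1$. A letter $x\in\{1,\ldots,6\}$ refers to line $x$, and both active letters refer to line $1$. A pair $(x,\alpha)\in\bX\times\bK$ assigns signs to the line of $x$: the first two cells get $\alpha_1,\alpha_2$, and the third is chosen so that the product is the parity. Two such pairs \emph{clash} if they assign different signs to some cell.

\begin{definition}[The channel $\cW_*$]
Alice's input is $(x,\alpha,w_0,w_1)\in\bX\times\bK\times\{0,1\}^2$ and Bob's is $(y,\beta,w_2)\in\bX\times\bK\times\{0,1\}$. The output is $z=(x,y,z_0,z_1,z_2)$. Its last three components are independent given the inputs:
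\begin{enumerate}
\item $z_0$ is a uniform bit if $(x,\alpha)$ and $(y,\beta)$ clash, and $z_0=w_0$ otherwise;
\item $z_1=w_1$ with probability $\frac12+\log f_x(\alpha)$, and is erased otherwise;
\item $z_2=w_2$ with probability $\frac12+\log g_y(\beta)$, and is erased otherwise.
\end{enumerate}
\end{definition}

\section{Main Results}\label{sec:results}
The first theorem bounds what any amount of interaction can achieve on $\cW_*$.
\begin{theorem}[Converse for arbitrary conferences]\label{thm:converse}
For all $C,D\ge0$ we have $S_\infty(\cW_*,C,D)\le8+C+D$.
\end{theorem}
At $C=D=C_*$ this bound is approached exponentially fast in the number of steps.
\begin{theorem}[Direct part for conferences with $r$ steps]\label{thm:direct}
For all $r\ge3$ we have $S_r(\cW_*,C_*,C_*)\ge8+2C_*-2^{-r}$.
\end{theorem}
Our main result is that it is never reached, and that the convergence cannot be much faster.
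\begin{theorem}[Converse for conferences with $r$ steps]\label{thm:finite}
There is an absolute constant $c$ such that, for all $r\ge2$,
\begin{align}
S_r(\cW_*,C_*,C_*)\le8+2C_*-r^{-cr}.
\end{align}
\end{theorem}

\begin{remark}
The three theorems give $S_r<S_\infty=8+2C_*$ for every finite $r$, and $S_r<S_{r+1}$ for infinitely many $r$. To come within $\delta$ of $S_\infty$, one needs $\Omega(\log(1/\delta)/\log\log(1/\delta))$ steps, and $O(\log(1/\delta))$ steps suffice. Exchanging parts of the messages and then using an entanglement-assisted code with a common message is a one-step scheme. So the reduction used in \cite{willems,boche-noetzel} is strictly suboptimal here, whichever such code is chosen.
\end{remark}
\begin{remark}
With unlimited entanglement, teleportation and dense coding exchange one qubit for two bits without changing the number of steps. The theorems therefore also hold for entangled encoders with qubit links of half the stated rates. In particular, the restriction to one step of quantum conferencing in \cite{pereg} can lose capacity. We make no claim about qubit links without prior entanglement. The constants are not optimized; $C_*$ is about $9\cdot10^{-7}$.
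\end{remark}

\section{Proofs}\label{sec:proofs}
In the converses we use conferences in \emph{purified form}. The shared state is pure, all local operations are isometries, and a symbol is sent by copying it in the standard basis and handing over one copy. The senders speak one after the other, so $r$ steps become $2r$ transmissions. Every conference can be reproduced in this form. At the end, a sender may measure everything it holds.

\subsection{Proof of the converse for arbitrary conferences}\label{subsec:converse}
\begin{lemma}\label{lem:operator}
Suppose that Bob has a classical input $j$ to a purified conference, and that the product of his alphabet sizes is at most $\lambda$. Let $\rho_j$ be Alice's final state. Then there is a state $\sigma$ with $\rho_j\le\lambda\sigma$ for all $j$. In particular, Alice's system holds at most $\log\lambda$ bits of information about $j$. The same is true with the roles exchanged.
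\end{lemma}
\begin{proof}
Initially the claim holds with $\lambda=1$. Bob's local operations do not change Alice's state. Her own operations and transmissions apply a channel that does not depend on $j$. A symbol from Bob with $m$ values replaces $\rho_j$ by $\sum_a|a\rangle\langle a|\otimes\rho_{j,a}$, where $\rho_{j,a}\ge0$ and $\sum_a\rho_{j,a}=\rho_j$. This is at most $\mathbf 1\otimes\rho_j\le m\lambda\,(\mathbf 1/m)\otimes\sigma$. The information bound follows from $D(\rho_j\|\sigma)\le\log\lambda$.
\end{proof}

Next we study a single use of the channel. A \emph{device} is a pure state $\psi$ on $AB$ together with projective measurements on $A$ and on $B$, with outcomes $(X,\alpha)$ and $(Y,\beta)$ in $\bX\times\bK$. We derive the following variables for Alice.
\begin{itemize}
\item The \emph{mode} $\Theta$ is $0$ if $X$ is active, and equals $X$ otherwise.
\item $K^A$ equals $\alpha$ if $X$ is active, and is a blank $\bot$ otherwise. We put $V=(X,K^A)$.
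\item $E$ is the indicator that $z_1$ is not erased. It is generated from $V$ by independent noise.
\end{itemize}
Bob's variables $\Theta'$, $K^B$, $V'=(Y,K^B)$ and $E'$ are defined likewise. We extend $P_*$ to all of them by using $K$ as the answer for active letters. Under $P_*$ the variables $\Theta,\Theta',K$ are independent, and each mode has law $t=(t_0,\ldots,t_6)=(\frac14,\frac18,\ldots,\frac18)$.

For a device, let $q$ be the probability of a clash, and put
\begin{align}
b&=\EE[\log f_X(\alpha)+\log g_Y(\beta)],\\
J&=H(E|X,B)-H(E|X,\alpha)+H(E'|Y,A)-H(E'|Y,\beta)\ \ge0,\\
d&=6-H(X|B)-H(Y|A)-b-J+q.
\end{align}
We call $d$ the \emph{defect} of the device.

\begin{lemma}\label{lem:device}
Every device has $d\ge0$. Moreover:
\begin{enumerate}
\item[(a)] $q=\tilde d$ and $J=\tilde d$. The law of $(V,V')$ is $\tilde d$-close to $P_*$, and hence $b=2C_*+\tilde d$.
\item[(b)] $H(K^B|\Theta',A)\le H(K^B|\Theta',A_V)=\tilde d$.
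\item[(c)] $H(V'|A)\le H(V'|A_V)\le h_*+\tilde d$.
\end{enumerate}
Statements (b) and (c) also hold with the senders exchanged.
\end{lemma}
\begin{proof}
\textbf{Choosing the modes freely.} Let $\Pi_\theta,\Pi'_\theta$ be the projectors for the modes. Put $L=D(\rho_{\Theta B}\|t\otimes\rho_B)$ and $L'=D(\rho_{\Theta'A}\|t\otimes\rho_A)$. Apply Uhlmann's theorem for each $\theta$, and use $2-2a\le-2\log a$ for $0<a\le1$. This gives unitaries $U_\theta$ on $A$ and $U'_\theta$ on $B$ with
\begin{align}\label{eq:uhlmann}
\sum_\theta\|\Pi_\theta\psi-\sqrt{t_\theta}\,U_\theta\psi\|^2\le L,\qquad \sum_\theta\|\Pi'_\theta\psi-\sqrt{t_\theta}\,U'_\theta\psi\|^2\le L'.
\end{align}
Operators on $A$ commute with those on $B$, so the triangle inequality yields
\begin{align}\label{eq:both}
\sum_{\theta,\theta'}\|\Pi_\theta\Pi'_{\theta'}\psi-\sqrt{t_\theta t_{\theta'}}\,U_\theta U'_{\theta'}\psi\|^2\le2(L+L').
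\end{align}
In the \emph{auxiliary strategy}, Alice answers a question $\theta$ by applying $U_\theta$ and then her measurement, and Bob acts likewise. Let $(\hat X,\hat\alpha)$ and $(\hat Y,\hat\beta)$ be their outcomes for question $0$.

\textbf{The defect is nonnegative.} Let Alice use her original measurement while Bob answers question $0$, and put $\eta=\PP(\Theta=0,\ \alpha\ne\hat\beta)$. Two active letters with different answers clash. So (\ref{eq:uhlmann}) gives $\frac12\sqrt\eta\le\sqrt q+\sqrt{L'}$, and therefore $\eta\le8(q+L')$. By the chain rule and data processing,
\begin{align}
3-H(X|B)&=L+\PP(\Theta=0)\big(1-H(X|B,\Theta=0)\big)\nonumber\\
&\ge L+\PP(\Theta=0)\big(1-H(X|\hat Y,\hat\beta,\Theta=0)\big)=L+\EE\log f_X(\hat\beta)+N.
\end{align}
Here $N\ge0$ is $\PP(\Theta=0)$ times the conditional relative entropy of the law of $X$ given $(\hat Y,\hat\beta,\Theta=0)$ with respect to the law $x\mapsto f_x(\hat\beta)/2$ on $\{+,-\}$.

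Replacing $\hat\beta$ by $\alpha$ changes $\EE\log f_X$ by at most $0.009\eta$. Two Bernoulli laws with parameters within $0.0045$ of $\frac12$ have relative entropy below $0.001$. Bounding $H(E|X,\hat\beta)$ by the cross entropy with parameter $\frac12+\log f_X(\hat\beta)$ thus gives $H(E|X,B)\le H(E|X,\alpha)+0.001\eta$. Define $\eta',N'$ symmetrically and add the estimates for both senders:
\begin{align}\label{eq:defect}
d\ge L+L'+N+N'+q-0.01(\eta+\eta')\ge\tfrac12(L+L'+N+N'+q)\ge0.
\end{align}
It also follows that $q$, $\eta$, $\eta'$ and $J$ are $O(d)$.

\textbf{Proof of (a).} We write $\approx$ for equality up to $\tilde d$. By (\ref{eq:both}), the device has approximately the statistics of the auxiliary strategy with independent questions of law $t$. In that strategy, with probability $\approx1$, the mode of each outcome equals the question and there is no clash.

Let $O_{ij}$ be Alice's $\pm1$-valued observable for cell $(i,j)$ when asked for its row, and $O'_{ij}$ Bob's when asked for its column. Then $O_{ij}\psi\approx O'_{ij}\psi$. Let $\pi_j$ be the parity of the $j$-th column. The parity rules give
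\begin{align}
O_{11}O_{22}\psi&\approx O_{11}O'_{22}\psi\approx\pi_2O_{13}O'_{32}\psi,&
O_{22}O_{11}\psi&\approx O_{22}O'_{11}\psi\approx\pi_1O_{23}O'_{31}\psi,\\
O_{23}O_{13}\psi&\approx\pi_3O'_{33}\psi,&
O'_{32}O'_{31}\psi&\approx O_{33}\psi.
\end{align}
The second line implies $O_{13}O'_{32}\psi\approx\pi_3O_{23}O'_{31}\psi$. As $\pi_1\pi_2\pi_3=-1$, we obtain $O_{11}O_{22}\psi\approx-O_{22}O_{11}\psi$. Hence, in the state $\psi$,
\begin{align}
\langle O_{11}\rangle=\langle O'_{22}O_{11}O'_{22}\rangle\approx\langle O_{22}O_{11}O_{22}\rangle\approx-\langle O_{11}\rangle .
\end{align}
Permuting the columns shows that all three cells of the first row have mean $\approx0$. So Alice's answer to question $1$ is approximately uniform on $\bK$. Both this answer and $\hat\alpha$ agree with Bob's answer to question $1$ with probability $\approx1$. Therefore $\hat\alpha$ is approximately uniform, and it equals $\hat\beta$ with probability $\approx1$.

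We have $\PP(\Theta=0)\approx\frac14$, and conditioning on $\Theta=0$ produces approximately the state $U_0\psi$. The bounds on $N,N'$ in (\ref{eq:defect}) and Pinsker's inequality then show that $\hat X$ has conditional law $\approx f_x(\hat\beta)/2$ given $(\hat Y,\hat\beta)$, and that $\hat Y$ has conditional law $\approx g_y(\hat\alpha)/2$ given $\hat\alpha$. So $(\hat X,\hat Y,\hat\alpha)$ has law $\approx f_x(k)g_y(k)/16$ on the active letters. Together with the independent questions, this gives the law $P_*$ for $(V,V')$ up to $\tilde d$.

\textbf{Proof of (b) and (c).} If $\Theta'\ne0$, then $K^B=\bot$. Suppose $\Theta'=0$ and that Alice has measured $V$. If $\Theta=0$, she knows $\alpha$, which equals $K^B$ unless there is a clash. If $\Theta=\theta\ne0$, her measurement has only applied $\Pi_\theta$. She then applies $U_0U_\theta^*$ and measures $\alpha$. By (\ref{eq:both}) the state is now close to $U_0U'_0\psi$, so her result equals $K^B$ with probability $\approx1$. Fano's inequality proves (b). For (c), use
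\begin{align}
H(V'|A_V)\le H(\Theta')+H(K^B|\Theta',A_V)+H(Y|\Theta',K^B)
\end{align}
and note that $H(\Theta')+H(Y|\Theta',K^B)=H(Y|K)=h_*$ under $P_*$. The first inequality in each of (b) and (c) is data processing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take a code and put $R_j=\frac1n\log|\bM_j|$. Purify it. Each sender holds its message in uniform superposition, in a register used only as a control, and writes its channel inputs into registers by an isometry. This gives a pure state on $AB$. Measuring all these registers reproduces the statistics of the code.

From now on, $X,Y,V,E,Z$ and so on denote strings of length $n$, and $Z_0,Z_1,Z_2$ are the strings of components $z_0,z_1,z_2$. Position $i$ defines a device, with parameters $q_i,b_i,J_i,d_i$. By Lemma \ref{lem:operator},
\begin{align}\label{eq:leak}
H(M_1|B)\ge n(R_1-C),\qquad H(M_2|A)\ge n(R_2-D).
\end{align}
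The sum of the two left sides equals
\begin{align}
I(M_1;X,Z_1|B)+I(M_2;Y,Z_2|A)+H(M_1|X,Z_1,B)+H(M_2|Y,Z_2,A).
\end{align}
One can generate $(Y,Z_2)$ from $B$, and $(M_1,X,Z_1)$ from $A$. So the last two terms add up to at most
\begin{align}
H(M|X,Y,Z_1,Z_2)=H(M|Z)+I(M;Z_0|X,Y,Z_1,Z_2)\le H(M|Z)+\sum_i(1-q_i).
\end{align}
For the first term, independence of the channel noise gives $H(X,Z_1|M_1,B)\ge\sum_iH(E_i|X_i,\alpha_i)$. Hence
\begin{align}
I(M_1;X,Z_1|B)\le H(X|B)+\sum_i\big[H(E_i|X_i,B)+\PP(E_i=1)-H(E_i|X_i,\alpha_i)\big].
\end{align}
The second term is bounded likewise. Since $\PP(E_i=1)+\PP(E'_i=1)=1+b_i$, we arrive at
\begin{align}\label{eq:main}
n(R_1+R_2-C-D)-H(M|Z)&\le H(X|B)+H(Y|A)+\sum_i(2+b_i+J_i-q_i)\nonumber\\
&\le\sum_i(8-d_i),
\end{align}
where the last step is subadditivity. If the error tends to zero, then $H(M|Z)=o(n)$ by Fano's inequality. The theorem follows from $d_i\ge0$.
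\end{proof}

\subsection{Construction of codes with $r$ conferencing steps}\label{subsec:direct}
We need the state redistribution theorem \cite{devetak-yard} in the following form. Let Alice hold $AQ$ and Bob hold $B$ in each of $n$ copies of a pure state on $AQBR$. With free entanglement, one message from Alice of any qubit rate above $\frac12I(Q;R|B)$ transfers the copies of $Q$ to Bob. The trace distance error on the whole state, including $R$, tends to zero. By teleportation, any bit rate above $I(Q;R|B)$ suffices.

\begin{proof}[Proof of Theorem \ref{thm:direct}]
\textbf{A classical protocol for $K$.} On inputs $x,y$, the senders move a point $(u,v)$ that starts at $(0,0)$. A move of length $e$ by Alice replaces $u$ by $u'\in\{u-e,u+e\}$ with probability
\begin{align}
\frac12\cdot\frac{1+\eps s(x)u'}{1+\eps s(x)u}.
\end{align}
Bob moves $v$ in the same way, using $y$. Every move is announced. First Alice and then Bob make a move of length $1$, which leads to a corner $(\pm1,\pm1)$. At a corner, Alice makes a move of length $2$ if $uv=1$, and Bob does so if $uv=-1$. Such a move leads either to the next corner counterclockwise or to one of the points $(u(k),v(k))$. In the latter case the protocol stops with outcome $k$.

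Complete transcripts correspond bijectively to pairs $(k,\ell)$, where $\ell\ge1$ counts the moves of length $2$. The probabilities telescope:
\begin{align}\label{eq:walk}
\PP(k,\ell|x,y)=2^{-\ell}\cdot\tfrac14f_x(k)g_y(k).
\end{align}
Let Alice speak in odd steps and Bob in even steps, sending a blank when there is no move to make. Let $\Xi_1,\ldots,\Xi_r$ be the first $r$ symbols. All transcripts with $\ell\le r-3$ are complete by then. For uniform inputs, (\ref{eq:walk}) gives
\begin{align}\label{eq:cost}
\sum_{j\ \mathrm{odd}}I(X;\Xi_j|\Xi^{<j})\le I(X;K)=C_*,\qquad\sum_{j\ \mathrm{even}}I(Y;\Xi_j|\Xi^{<j})\le I(Y;K)=C_*.
\end{align}

\textbf{Running it coherently.} Purify the uniform inputs by a reference $R=R_XR_Y$. Generate each symbol in superposition, with the square roots of the above probabilities as amplitudes, and give each sender a copy. Consider an odd step $j$. Alice retains $X$ and copies of all symbols, so $R_X$ and the symbols are classical once her system is traced out. Given the earlier symbols, $YR_Y$ is in the pure state $\sum_y\sqrt{\PP(y|\Xi^{<j})}\,|yy\rangle$, regardless of $X$ and $\Xi_j$. Hence $I(\Xi_j;R|B)=I(X;\Xi_j|\Xi^{<j})$. Even steps are symmetric.

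Apply state redistribution once in each step, and then measure $R$, which the senders never touch. By (\ref{eq:cost}), an $r$-step conference with rates arbitrarily close to $C_*$ produces $\sum_\xi\sqrt{\PP(\xi|x_i,y_i)}\,|\xi\rangle|\xi\rangle$ at all positions $i$. Its total error tends to zero on average over uniform input strings.

\textbf{The channel inputs.} At each position, both senders measure whether the transcript is complete with $\ell\le r-3$, and if so they measure $\ell$. They get the same result. With probability $1-2^{3-r}$ they are left with
\begin{align}
\tfrac12\sum_k\sqrt{f_x(k)g_y(k)}\,|k\rangle|k\rangle .
\end{align}
Otherwise they use a fresh copy of $\frac12\sum_k|k\rangle|k\rangle$. Each sender obtains its answer by measuring the line of its letter in the array of Pauli observables
\begin{align}
\begin{array}{ccc}
\sigma_z\otimes\mathbf 1&\mathbf 1\otimes\sigma_z&\sigma_z\otimes\sigma_z\\
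\mathbf 1\otimes\sigma_x&\sigma_x\otimes\mathbf 1&\sigma_x\otimes\sigma_x\\
\sigma_z\otimes\sigma_x&\sigma_x\otimes\sigma_z&\sigma_y\otimes\sigma_y
\end{array}
\end{align}
where $|k\rangle$ is the joint eigenbasis of the first row. The observables in a line commute and multiply to its parity. There is never a clash. If no letter is active, this holds because the state is maximally entangled and the observables are real and symmetric. A sender with an active letter measures $k$, which leaves the other sender in the eigenvector $|k\rangle$.

This procedure induces a memoryless MAC with inputs $(x,w_0,w_1)$ and $(y,w_2)$. For uniform inputs, its mutual information is
\begin{align}
7+\PP(E=1)+\PP(E'=1)\ge8+(1-2^{3-r})\,2C_*-0.009\cdot2^{3-r}\ge8+2C_*-2^{-r}.
\end{align}
Uniformly drawn codebooks achieve every smaller sum rate \cite{ahlswede,liao}. On average over the codebooks, the strings $x,y$ are uniform, so the error of the conference vanishes as well. Finally, an arbitrarily small fraction of idle channel uses reduces the conferencing rates to $C_*$.
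\end{proof}

\subsection{Elimination of conferencing steps}\label{subsec:elimination}
We now consider a task in which the senders are handed their inputs. Let $\mathcal I$ be a set of at most $n$ positions. Alice gets $x\in\bX^{\mathcal I}$ and Bob gets $y\in\bX^{\mathcal I}$. All coordinates of $x$ and $y$ are independent. In each of them, $+$ and $-$ have equal probability, which is at least $\frac1{14}$. For $k\in\bK^{\mathcal I}$ put $f_x(k)=\prod_if_{x_i}(k_i)$ and $g_y(k)=\prod_ig_{y_i}(k_i)$.

The senders hold a purified conference in which the product of the alphabet sizes is at most $\lambda=2^{nC_*}$ in each direction. We say that a sender \emph{wins with parameter $\gamma$} if, with probability at least $2^{-n\gamma}$, it then outputs a string $k$ such that
\begin{align}
f_x(k)\ge\tau\quad\text{and}\quad g_y(k)\ge\tau,\qquad\text{where }\tau=2^{n(C_*-\gamma)}.
\end{align}

\begin{lemma}\label{lem:elimination}
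There is an absolute constant $c'$ with the following property. If a sender wins with parameter $\gamma\ge1/n$ after $2r$ transmissions, where $r\ge2$, then $\gamma\ge r^{-c'r}$.
\end{lemma}
\begin{proof}
We first prove a claim. There are absolute constants $c_0\ge1$ and $0<\gamma_0<C_*/2$ such that, if one sender wins with parameter $\gamma\in[1/n,\gamma_0]$, then the other can win with parameter $c_0\gamma\log(1/\gamma)$ after the same conference. We treat the case that Alice wins. The other case is identical, with $u$ in place of $v$.

Let $G_y=\{k:g_y(k)\ge\tau\}$. At each position, $\EE_y\sqrt{g_{y_i}(k_i)g_{y_i}(k'_i)}\le1$ by the inequality of the arithmetic and geometric means. Since $v$ is injective, the bound improves to $2^{-\kappa}$ when $k_i\ne k'_i$, for an absolute $\kappa>0$. With $\mathrm{dist}$ denoting Hamming distance, Markov's inequality gives
\begin{align}\label{eq:pair}
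\PP_y(k,k'\in G_y)\le\tau^{-1}2^{-\kappa\,\mathrm{dist}(k,k')}.
\end{align}

Put $x$ in superposition inside Alice's system, and make her final measurement projective and controlled on $x$. Let $\Lambda_k$ project onto the event that her output is $k$ and $f_x(k)\ge\tau$. These projectors are mutually orthogonal and do not depend on $y$. For each $y$ the joint state is pure, and by Lemma \ref{lem:operator} Alice's marginal satisfies $\rho_y\le\lambda\sigma$. Her success probability is $p=\EE_y\tr(\rho_y\Pi_y)$, where $\Pi_y=\sum_{k\in G_y}\Lambda_k$. Define
\begin{align}
\mu_y(k,k')=\|\Lambda_k\rho_y^{1/2}\Lambda_{k'}\|_2^2,\qquad\nu(k,k')=\|\Lambda_k\sigma^{1/2}\Lambda_{k'}\|_2^2.
\end{align}
Each of these has total mass at most one.

Bob knows $y$ and holds a purification of $\rho_y$. He therefore has a measurement whose outcome $k$ leaves Alice in the unnormalized state $\rho_y^{1/2}\Lambda_k\rho_y^{1/2}$, with one extra outcome for the remainder. Since $\Lambda_k$ implies $f_x(k)\ge\tau$, his outcome meets both thresholds with probability at least
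\begin{align}
p'=\EE_y\sum_{k\in G_y}\mu_y(k,k).
\end{align}

To bound $p'$, apply the Cauchy--Schwarz inequality to $\tr(\rho_y\Pi_y)=\tr(\rho_y^{1/2}\cdot\rho_y^{1/4}\Pi_y\rho_y^{1/4})$. Then use operator monotonicity of the square root, and Cauchy--Schwarz on each block:
\begin{align}\label{eq:blocks}
p^2\le\EE_y\tr(\rho_y^{1/2}\Pi_y\rho_y^{1/2}\Pi_y)&\le\sqrt\lambda\,\EE_y\tr(\rho_y^{1/2}\Pi_y\sigma^{1/2}\Pi_y)\nonumber\\
&\le\sqrt\lambda\,\EE_y\sum_{k,k'\in G_y}\sqrt{\mu_y(k,k')\nu(k,k')}.
\end{align}
Call a pair \emph{near} if $\mathrm{dist}(k,k')\le7n\gamma/\kappa$, and \emph{far} otherwise. Let $m$ be the number of strings near a given one. For small $\gamma$ we have $\log m=O(n\gamma\log(1/\gamma))$.

We apply Cauchy--Schwarz over $(y,k,k')$ to the far and the near part of (\ref{eq:blocks}) separately. For the far pairs in $G_y$, the expected $\mu_y$-mass is at most $1$, and by (\ref{eq:pair}) the expected $\nu$-mass is at most $\tau^{-1}2^{-7n\gamma}$. For the near pairs in $G_y$, the expected $\nu$-mass is at most $\tau^{-1}$. Their expected $\mu_y$-mass is at most $mp'$. Indeed, $\mu_y$ is the Gram matrix of the operators $\rho_y^{1/4}\Lambda_k\rho_y^{1/4}$, so that $2\mu_y(k,k')\le\mu_y(k,k)+\mu_y(k',k')$. As $\lambda/\tau=2^{n\gamma}$, we obtain
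\begin{align}
2^{-2n\gamma}\le p^2\le2^{-3n\gamma}+2^{n\gamma/2}\sqrt{mp'}.
\end{align}
Since $n\gamma\ge1$, this gives $p'\ge2^{-7n\gamma}/m$ and proves the claim.

By the claim, we can arrange that the sender of the last transmission wins. That transmission can then be omitted. Suppose that $\gamma\le\gamma_0$ and $\gamma\,(c_0\log(1/\gamma))^{2r}\le\gamma_0$. Then we can remove all $2r$ transmissions in turn, and some sender wins with parameter $\gamma_0$ without a conference. Its output is independent of the other input. By (\ref{eq:pair}) with $k=k'$, it succeeds with probability at most $2^{-n(C_*-\gamma_0)}<2^{-n\gamma_0}$, a contradiction. Hence $\gamma>\gamma_0$ or $\gamma\,(c_0\log(1/\gamma))^{2r}>\gamma_0$. In both cases $\log(1/\gamma)\le c'r\log r$ for a suitable $c'$.
\end{proof}

\subsection{Proof of the converse for conferences with $r$ steps}\label{subsec:finite}
It remains to show that a code close to capacity solves the task of Subsection \ref{subsec:elimination}, although its senders choose their own inputs.

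\begin{proof}[Proof of Theorem \ref{thm:finite}]
Suppose that $S_r(\cW_*,C_*,C_*)>8+2C_*-\delta$. We show that $\delta\ge r^{-cr}$, and may assume that $\delta$ is below a small absolute constant. Choose an $r$-step code with
\begin{align}
n\ge1/\delta,\qquad R_1+R_2\ge8+2C_*-\delta,\qquad H(M|Z)\le n\delta,
\end{align}
and purify it as in the proof of Theorem \ref{thm:converse}. We write $H_*$ for single-letter entropies under $P_*$.

\textbf{1. The statistics are close to those of $P_*^{\otimes n}$.} By (\ref{eq:main}), the $d_i$ have average at most $2\delta$. Inserting Lemma \ref{lem:device}(a) into the first line of (\ref{eq:main}) gives $H(X|B)+H(Y|A)\ge n(2h_*-\td)$. By Lemma \ref{lem:device}(c) and subadditivity, $H(V|B)$ and $H(V'|A)$ are each at most $n(h_*+\td)$. Therefore
\begin{align}\label{eq:four}
H(X|B),\ H(V|B),\ H(Y|A),\ H(V'|A)\quad\text{are all of the form }n(h_*+\td).
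\end{align}
Lemma \ref{lem:device}(b) gives
\begin{align}\label{eq:predict}
\sum_iH(K_i^A|\Theta_i,B)=n\td,\qquad\sum_iH(K_i^B|\Theta'_i,A)=n\td.
\end{align}

Now measure $(V^{<i},V'^{<i})$. Each outcome leaves a pure state, which together with the measurements at position $i$ is a \emph{conditional device}. We average over $i$ and the outcome. The averages of $b$ and $q$ are the same as before, and $J\ge0$. By data processing on $B$, the average of the term $H(X_i|B)$ is at least
\begin{align}
\frac1n\sum_iH(X_i|V^{<i},B)\ge\frac1n\Big(H(V|B)-\sum_iH(K_i^A|\Theta_i,B)\Big)=h_*+\td.
\end{align}
The same holds for $H(Y_i|A)$. So the conditional devices have average defect $\td$.

By Lemma \ref{lem:device}(a), the law of $(V_i,V'_i)$ given the past is on average $\td$-close to $P_*$. For $T=(V,V',E,E')$, the chain rule gives
\begin{align}\label{eq:entropy}
H(T)=n(H_*(T)+\td).
\end{align}
Moreover, the joint type of $(V,V')$ is $\td$-close to $P_*$ with probability $1-\td$. This is because each empirical frequency differs from the average of its conditional probabilities by a martingale average of variance at most $1/n$.

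\textbf{2. Each sender's message nearly determines its own letters.} By (\ref{eq:leak}), (\ref{eq:four}) and $C_*+h_*=3$,
\begin{align}
H(M_1|T)&\ge H(M_1|V,B)\ge H(M_1|B)-H(V|B)\ge n(R_1-3-\td),\\
H(M_2|T,M_1)&\ge H(M_2|V',A)\ge H(M_2|A)-H(V'|A)\ge n(R_2-3-\td).
\end{align}
The left sides add up to $H(M|T)$. Counting the output bits not fixed by $(X,Y,E,E')$, we also have
\begin{align}
H(M|T)\le H(M|X,Y,E,E')\le H(M|Z)+\sum_i(2+b_i)\le n(R_1+R_2-6+\td).
\end{align}
So all these inequalities are tight up to $n\td$. In particular,
\begin{gather}
H(M_1|T)=n(R_1-3+\td),\qquad H(M_1|T)-H(M_1|V,B)=n\td,\label{eq:tight}\\
I(M_1;T|X,Y,E,E')=n\td.\label{eq:markov1}
\end{gather}
Next, expand $H(V'|A)=H(\Theta'|A)+H(K^B|\Theta',A)+H(Y|\Theta',K^B,A)$. The middle term is $n\td$ by (\ref{eq:predict}), and subadditivity gives $H(\Theta')+H(Y|\Theta',K^B)\le n(h_*+\td)$. Comparison with (\ref{eq:four}) shows that $I(\Theta';A)$ and $I(Y;A|\Theta',K^B)$ are $n\td$. Both $M_1$ and $V$ are measured on $A$, and $(E,E')$ is generated from $(V,V')$ by independent noise. Hence
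\begin{align}\label{eq:markov2}
I(M_1;\Theta'|X)=n\td,\qquad I(M_1;T|V,\Theta',K^B)=n\td.
\end{align}

Write $T$ as $(W,F,F')$, where $W=(X,\Theta')$, $F=(K^A,K^B)$ and $F'=(Y,E,E')$. By (\ref{eq:markov1}) and (\ref{eq:markov2}), both $I(M_1;T|W,F)$ and $I(M_1;T|W,F')$ are $n\td$. We deduce that $I(M_1;T|W)=n\td$ as well.

Let $i$ be a uniformly random position and $\Omega=(i,M_1,T^{<i},W^{>i})$. By the chain rule, subadditivity and (\ref{eq:entropy}),
\begin{align}
nH(T_i|W_i,F_i,\Omega)\ge H(T|W,F,M_1)\ge H(T)-H(W,F)-n\td\ge n(H_*(T|W,F)-\td).
\end{align}
The law of $T_i$ is $\td$-close to $P_*$, so $I(\Omega;T_i|W_i,F_i)=\td$. The same holds with $F'$ in place of $F$. Let $p(a,a')$ be the law of $(F_i,F'_i)$ given $\Omega$ and $W_i=w$. By Pinsker's inequality, up to an expected error $\td$,
\begin{align}
p(a)P_*(a'|a,w)\approx p(a,a')\approx p(a')P_*(a|a',w).
\end{align}
For each $w$, the support of $P_*(a,a'|w)$ is a product set, because $f,g$ are positive and the erasure probabilities lie in $(0,1)$. The expected mass of $p$ outside this set is $\td$. Dividing by $P_*(a,a'|w)$ gives $p(a)/P_*(a|w)\approx p(a')/P_*(a'|w)$ for all $a$ and $a'$ in the two factors. All these ratios are therefore $\approx1$, and $p\approx P_*(\cdot|w)$. It follows that
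\begin{align}
H(T|W,M_1)=nH(T_i|W_i,\Omega)\ge n(H_*(T|W)-\td)\ge H(T|W)-n\td,
\end{align}
as asserted.

With (\ref{eq:markov2}) we get $I(M_1;T|X)=n\td$. Then (\ref{eq:tight}) gives $I(M_1;X)\ge n(3-\td)$. The argument is symmetric in the senders, and $H(X),H(Y)\le3n$. Thus
\begin{align}\label{eq:labels}
H(X|M_1),\quad H(Y|M_2),\quad3n-H(X),\quad3n-H(Y)\qquad\text{are all }n\td.
\end{align}

\textbf{3. Alice can find Bob's answers after measuring her own.} Let $\xi$ be a function of $(M_1,V)$ and $\zeta$ a function of $V'$. Put $\Sigma(\xi,\zeta)=H(\xi,B_\zeta)=H(\zeta,A_\xi)$. The two expressions agree, since each is $H(\xi,\zeta)$ plus the average entanglement entropy after the two measurements. Let $\emptyset$ denote the trivial measurement, and define
\begin{align}
\Delta(\xi,\zeta)&=\Sigma(\xi,\zeta)-\Sigma(\xi,\emptyset)-\Sigma(\emptyset,\zeta)+\Sigma(\emptyset,\emptyset)\nonumber\\
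&=H(\xi|B_\zeta)-H(\xi|B)=H(\zeta|A_\xi)-H(\zeta|A).
\end{align}
By data processing, $0\le\Delta(\xi,\zeta)\le\Delta(\xi,V')$.

Measure in the order $V_1,V'_1,V_2,V'_2,\ldots$. The increments of $\Sigma$ are the averages of $H(V_i|B)$ and $H(V'_i|A_{V_i})$ over the conditional devices. Lemma \ref{lem:device}(c) therefore gives $\Sigma(V,V')-\Sigma(\emptyset,\emptyset)\le n(2h_*+\td)$. Subtracting $H(V|B)+H(V'|A)$ and using (\ref{eq:four}), we find $\Delta(V,V')=n\td$. By (\ref{eq:tight}),
\begin{align}
\Delta((M_1,V),V')\le\Delta(V,V')+H(M_1|V,V')-H(M_1|V,B)=n\td.
\end{align}
Let $\bar A=A_{(M_1,V)}$. For a set $\mathcal J$ of positions, take $\zeta=(\Theta'_{\mathcal J},K^B_{\mathcal J})$. We have $H(\zeta|\bar A)\le H(\zeta|A)+n\td$ and $H(\Theta'_{\mathcal J}|\bar A)\ge H(\Theta'_{\mathcal J}|A)$. With (\ref{eq:predict}) this gives
\begin{align}
\sum_{i\in\mathcal J}H(K_i^B|\Theta'_{\mathcal J},K^B_{\mathcal J\setminus\{i\}},\bar A)\le H(K^B_{\mathcal J}|\Theta'_{\mathcal J},\bar A)\le n\delta_1,
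\end{align}
for some $\delta_1=\td$ in $[\delta,1]$ that does not depend on $\mathcal J$. Average over all $\mathcal J$ of size $\lceil n\sqrt{\delta_1}\rceil$. We find a set $\mathcal J_0$ of at most $n\sqrt{\delta_1}$ positions such that $\zeta_0=(\Theta'_{\mathcal J_0},K^B_{\mathcal J_0})$ satisfies
\begin{align}\label{eq:pinning}
\sum_{i\notin\mathcal J_0}H(K_i^B|\Theta'_i,\zeta_0,\bar A)\le n\sqrt{\delta_1}.
\end{align}

Give each position a class $\Gamma_i$. It is $0$ if neither $X_i$ nor $Y_i$ is active, $1$ if only $X_i$ is, and $2$ if only $Y_i$ is. If both are active, an independent fair coin chooses between $1$ and $2$. Let $\bar K_i$ be $\bot$, $K_i^A$ or $K_i^B$ for $\Gamma_i=0$, $1$ or $2$, respectively. In classes $0$ and $1$, $\bar K_i$ can be read from $\bar A$. In class $2$ we have $\Theta'_i=0$. Hence $H(\bar K_i|\Gamma_i,\zeta_0,\bar A)\le H(K_i^B|\Theta'_i,\zeta_0,\bar A)$, which vanishes for $i\in\mathcal J_0$. Since $H(\zeta_0)=n\td$, (\ref{eq:pinning}) implies
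\begin{align}\label{eq:guess}
H(\bar K|\Gamma,\bar A)=n\td.
\end{align}

\textbf{4. Reduction to Lemma \ref{lem:elimination}.} Write $P$ for the distribution generated by the code. Let $\mathcal G$ be the event that
\begin{align}
P(X|M_1)\ge2^{-n\gamma_1},\qquad8^nP(X)\le2^{n\gamma_1},\qquad\prod_{i:\,\Gamma_i\ne0}f_{X_i}(\bar K_i)\ge2^{n(C_*-\gamma_1)},
\end{align}
and that the corresponding three conditions hold for $Y$, $M_2$ and $g$. For a suitable $\gamma_1=\td$ we have $\PP(\mathcal G)\ge\frac12$. For the first two conditions this follows from (\ref{eq:labels}) and Markov's inequality, as the negative part of $\log(8^nP(X))$ has expectation at most $1$. For the third it follows from the joint type found in part 1, which also shows that $\bar K_i=K_i^A$ at all but $n\td$ of the positions where $X_i$ is active.

Conditioning on $\mathcal G$ at most doubles the entropy in (\ref{eq:guess}). So there is a measurement on $\bar A$, depending on $\Gamma$, whose outcome $\hat K$ satisfies
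\begin{align}\label{eq:success}
\PP(\mathcal G,\ \hat K=\bar K)\ge2^{-n\td}.
\end{align}

Now consider a new experiment. The senders are handed independent uniform strings $x,y\in\bX^n$. The classes $\Gamma$ are generated from these strings and given to both. Alice draws $m_1$ from $P(m_1|x)$ and Bob draws $m_2$ from $P(m_2|y)$, choosing arbitrarily where these are undefined. They run the purified code with these messages and measure $V$ and $V'$. Alice then performs the measurement that yields $\hat K$.

Take any outcome of $(M_1,M_2,V,V',\Gamma,\hat K)$ in the original experiment, and let $x,y$ be its letters. In the new experiment, the senders are handed these same strings and obtain this same outcome with the original probability multiplied by
\begin{align}
\frac{8^{-n}P(m_1|x)}{P(m_1)}\cdot\frac{8^{-n}P(m_2|y)}{P(m_2)}=\frac{P(x|m_1)}{8^nP(x)}\cdot\frac{P(y|m_2)}{8^nP(y)}.
\end{align}
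On $\mathcal G$ this factor is at least $2^{-4n\gamma_1}$. By (\ref{eq:success}), with probability at least $2^{-n\td}$, Alice's output makes both products at least $2^{n(C_*-\gamma_1)}$ for the strings that were handed out.

Fix a value of $\Gamma$ for which the conditional probability is at least this large, and put $\mathcal I=\{i:\Gamma_i\ne0\}$. Given $\Gamma$, all coordinates of $x$ and $y$ are independent. In class $1$, the letter $x_i$ is uniform on $\{+,-\}$, while $y_i$ takes each active letter with probability $\frac1{14}$ and each other letter with probability $\frac17$. Class $2$ is symmetric. The letters in class $0$ can be drawn privately by the senders.

Thus Alice wins the task of Subsection \ref{subsec:elimination} after $2r$ transmissions, with a parameter $\gamma=\td$ that we may take to be at least $\delta\ge1/n$. Lemma \ref{lem:elimination} gives $c_1\delta^{c_2}\ge r^{-c'r}$. Hence $\delta\ge r^{-cr}$ for an absolute constant $c$.
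\end{proof}

\end{document}
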